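# Whitening-Free Non-Gaussian Component Analysis with Three Samples per Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Non-Gaussian component analysis* (NGCA) seeks the $m$-dimensional index space through which a $d$-dimensional density departs from a Gaussian. The whitening-free method of Shiino, Sasaki, Niu and Sugiyama cancels the Gaussian covariance algebraically, but it still needs a large sample with a single covariance. We ask how many samples really have to share a covariance. In our setting there are $n$ batches of $k$ samples, and only the index space is common to them. We prove that the index space is identifiable if and only if $k\ge3$, whatever $d$ and $m$ are. It can be estimated at the rate $n^{-1/2}$ if and only if $k\ge\max\{3,m+1\}$. In between, over a Barron class of smoothness $\beta$, the minimax rate is $n^{-\gamma/(2\gamma+m+1-k)}$ with $\gamma=k(\beta+1)$.

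## 1 Introduction

NGCA [2] is a semi-parametric approach to unsupervised linear dimension reduction, in which the Gaussian covariance is a nuisance parameter. *Multi-index projection pursuit* [2] and *least-squares NGCA* (LSNGCA) [3] remove it by pre-whitening. The later polynomial-time algorithms [5, 6] also work with whitened data. *Sparse NGCA* [4] replaces whitening by constraints. *Whitening-free LSNGCA* (WF-LSNGCA) [1] uses a combination of the log-density gradient and Hessian from which the covariance drops out.

The guarantees for all these methods need many samples from one distribution, so the covariance could have been estimated anyway. Since the cancellation in [1] is exact, it raises a stronger question: *is NGCA possible when the covariance changes every few samples?* This is a Neyman–Scott problem [7]. A batch of fewer than $d$ samples cannot be whitened, and pooling the batches generally makes every direction non-Gaussian.

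Two lines of work are close to this question. The first allows group-dependent noise. Duchi et al. [8] recover a subspace of *means* from two samples per group, and Pfister et al. [9] recover a *mixing matrix* under group-wise stationary noise. The index space is a different target. In the additive model with mixing matrix $A$ and noise covariance $Q$, it is $Q^{-1}\mathrm{Range}(A)$.

The second line concerns short panels with random regression coefficients. Root-$n$ estimation is available there when periods outnumber regressors [10]. When the two numbers are equal, Graham and Powell [11] use nearly singular designs at a slower rate, recently improved in [12]. We borrow that idea. In NGCA, however, the regressors are what must be found. We also treat batches shorter than the number of regressors, and we prove matching lower bounds.

**Table 1.** NGCA from $n$ batches of size $k$, with $\gamma=k(\beta+1)$.

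| Batch size | Identifiable | Minimax error |
|---|---|---|
| $k\le2$ | No | $\asymp1$ |
| $3\le k\le m$ | Yes | $\asymp n^{-\gamma/(2\gamma+m+1-k)}$ |
| $k\ge\max\{3,m+1\}$ | Yes | $\asymp n^{-1/2}$ |

Our answer is given in Table 1. For example, a single non-Gaussian direction can be found at the parametric rate in any fixed dimension, even if the covariance changes after every third sample. To our knowledge, even consistency was not known for bounded batches.

## 2 Non-Gaussian Component Analysis from Small Batches

This section states the model and recalls the part of WF-LSNGCA that we need.

### 2.1 Problem Formulation

Fix $1\le m<d$, $\beta>2$ and $\kappa>1$. We write $\|\cdot\|$ for Euclidean and Frobenius norms. For $f(x)=\int e^{i\xi^\top x}\nu(d\xi)$, define the Barron norm [16]
$$\|f\|_r=\int(1+\|\xi\|)^r\,|\nu|(d\xi),$$
and call the points of $\operatorname{supp}\nu$ the *frequencies* of $f$. The norm $\|\cdot\|_0$ is submultiplicative and dominates the supremum norm.

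Let $\phi_Q$ be the density of $N(0,Q)$. For an $m$-dimensional subspace $E\subset\mathbb R^d$, let $\mathcal P(E)$ consist of the probability densities
$$p=f\phi_Q,\qquad \kappa^{-1}I\preceq Q\preceq\kappa I,\qquad f\ge\kappa^{-1},\qquad\|f\|_\beta\le\kappa,\tag{1}$$
where all frequencies of $f$ lie in $E$. Thus $f(x)$ depends only on the orthogonal projection $\Pi_Ex$, and (1) is the model of [2] with bounds on its parameters.

We observe independent matrices $X_1,\dots,X_n\in\mathbb R^{k\times d}$. The rows of $X_j$ are i.i.d. from $p_j=f_j\phi_{Q_j}\in\mathcal P(E)$. Both $f_j$ and $Q_j$ may vary arbitrarily with $j$. The goal is to estimate $E$ under the loss $\mathcal D(\widehat E,E)=\|\Pi_{\widehat E}-\Pi_E\|$.

### 2.2 Whitening-Free LSNGCA

Shiino et al. [1] observed that
$$v(x)=\nabla\ln p(x)-\nabla^2\ln p(x)\,x=\nabla\ln f(x)-\nabla^2\ln f(x)\,x$$
lies in $E$. They estimate the leading eigenspace of $\Gamma(p)=\mathbb E_p[vv^\top]$. In our class this matrix misses no direction.

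**Lemma 1.** *$u^\top\Gamma(p)u=0$ if and only if $\partial_uf\equiv0$.*

*Proof.* The function $\rho=\partial_u\ln f$ is bounded, and $u^\top v=\rho-x^\top\nabla\rho$. If this vanishes, then $\rho(tx)/t$ is constant in $t>0$, so $\rho=0$. The converse is immediate. ∎

For a probability measure $\pi$ on $\mathcal P(E)$ and a matrix $X$ with rows $x_i$, put
$$\Gamma(\pi)=\int\Gamma(p)\,d\pi,\qquad P_\pi(X)=\int\prod_{i=1}^kp(x_i)\,d\pi.$$
Fix $\eta>0$, and call $(E,\pi)$ *admissible* if
$$\Gamma(\pi)\succeq\eta\,\Pi_E.\tag{2}$$
We assume (2) for $\pi=n^{-1}\sum_j\delta_{p_j}$. Individual batches may therefore be Gaussian. Constants in $\lesssim$ and $\asymp$ may depend on $d,m,k,\beta,\kappa,\eta$ and on fixed auxiliary functions.

## 3 Reflection NGCA

We now turn the cancellation behind $v$ into a symmetry of one batch. The resulting estimator is Algorithm 1.

> **Algorithm 1.** Reflection NGCA.
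>
> **Input:** batches $X_1,\dots,X_n$.
> 1. For each $m$-dimensional subspace $F$, form the vector $\widehat M(F)$ of Section 3.2.
> 2. Return a minimizer $\widehat E$ of $\|\widehat M(F)\|$.

### 3.1 Derivation

If $\sum_ia_ix_i=0$, then $\sum_ia_i\nabla\ln p(x_i)\in E$, because the terms $Q^{-1}x_i$ cancel. The field $v$ is the limit of this relation for the pair $(x,tx)$ as $t\to1$.

The relation has a form without logarithms. For a unit vector $a\in\mathbb R^k$, let $R_a=I-2aa^\top$. Replacing $X$ by $R_aX$ preserves $X^\top X$, and hence $\prod_i\phi_Q(x_i)$. It moves each row by a multiple of $X^\top a$. Therefore
$$\Delta(a,X):=P_\pi(X)-P_\pi(R_aX)=0\qquad\text{whenever }X^\top a\in E^\perp.\tag{3}$$
This Gaussian symmetry is classical. It underlies rotation tests [13], conditional knockoffs [14], and the characterizations of Gaussian scale mixtures surveyed in [15].

If $k>m$, every batch has a vector $a$ to which (3) applies. If $k\le m$, the batches that have one form a set of codimension $m+1-k$. We write
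$$q=\max\{m+1-k,0\},\qquad\gamma=k(\beta+1).$$

### 3.2 Estimation of the Reflection Defect

Let $\mathcal U=\{a\in\mathbb S^{k-1}:a_i\ne0\text{ for all }i\}\times\mathbb R^{k\times d}$. Fix nonnegative $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathcal U)$ such that the sets $\{\psi_l>0\}$ form a base for the topology of $\mathcal U$. Fix also a real radial Schwartz function $K$ on $\mathbb R^m$ whose Fourier transform $\widehat K$ equals $1$ on the unit ball. Set
$$K_h(y)=h^{-m}K(y/h),\qquad h=n^{-1/(2\gamma+q)}.$$

Let $B$ be an orthonormal basis matrix of a candidate subspace $F$. Put $w_F(X)=1$ if $k\le m$, and $w_F(X)=\det(B^\top X^\top XB)$ if $k>m$. Define
$$T_l(X;F)=w_F(X)\int_{\mathbb S^{k-1}}\big[\psi_l(a,X)-\psi_l(a,R_aX)\big]K_h(B^\top X^\top a)\,da.$$
This does not depend on the choice of $B$. Finally, let
$$\widehat M(F)=\Big(\frac1n\sum_{j=1}^nT_l(X_j;F)\Big)_{l\le L}.$$

### 3.3 Theoretical Analysis

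The first issue is that non-Gaussian effects of different batches might cancel in $P_\pi$.

**Theorem 1.** *(i) Let $k\ge3$. If $(E,\pi)$ and $(E',\pi')$ are admissible and $P_\pi=P_{\pi'}$, then $E=E'$.*

*(ii) Let $k\le2$, and let $\eta$ be sufficiently small. Then (i) fails, even if every density in the supports of $\pi$ and $\pi'$ must satisfy (2) individually.*

**Theorem 2.** *Let $k\ge3$. For every sufficiently large fixed $L$, uniformly over the model,*
$$\mathbb E\,\mathcal D(\widehat E,E)^2\lesssim n^{-2\gamma/(2\gamma+q)}.$$

**Theorem 3.** *Let $k\ge3$, and let $\eta$ be sufficiently small. Every estimator $\widetilde E$ satisfies*
$$\sup\mathbb E\,\mathcal D(\widetilde E,E)^2\gtrsim n^{-2\gamma/(2\gamma+q)},$$
*where the supremum is over the model.*

**Corollary 1.** *For sufficiently small $\eta$, the minimax root-mean-square error is as in Table 1.*

The first row of the table follows by drawing the $p_j$ independently from either measure in Theorem 1(ii). In the second row, no finite smoothness restores the rate $n^{-1/2}$. The effective smoothness is $k(\beta+1)$ because bias arises only when all $k$ factors $f(x_i)$ oscillate rapidly in nearly parallel directions.

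### 3.4 Proof of Theorem 1

**Step 1.** We begin with a rigidity property of positive random functions.

**Lemma 2.** *Let $b$ be a bounded random variable. Let $r$ be a random continuous function on $I$ with $C^{-1}e^{bt}\le r(t)\le Ce^{bt}$, where $C$ is deterministic. Suppose that either*

*(a) $I=[0,\infty)$ and $\mathbb E[r(t_1)r(t_2)r(t_3)]$ depends only on $t_1+t_2+t_3$, or*

*(b) $I=\mathbb R$ and $\mathbb E[r(t_1)r(t_2)]$ depends only on $t_1+t_2$.*

*Then $r(t)=r(0)e^{bt}$ almost surely.*

*Proof.* We use a classical fact. Let $\sigma$ be a finite signed measure whose support is bounded above. If $\int e^{ty}\sigma(dy)=O(e^{ty_0})$ as $t\to\infty$, then $\sigma$ vanishes on $(y_0,\infty)$. Indeed, the formula
$$\int\frac{\sigma(dy)}{z-y}=\int_0^\infty e^{-zt}\int e^{ty}\sigma(dy)\,dt$$
continues the left side analytically to $\operatorname{Re}z>y_0$, and Stieltjes inversion applies.

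Let $\mathbb P'=r(0)\mathbb P$ in case (a), and $\mathbb P'=\mathbb P$ in case (b). The continuous positive semidefinite kernel $\mathbb E'[r(t_1)r(t_2)]$ depends only on $t_1+t_2$. By the Bernstein–Widder theorem [17, Ch. VI, §21], such a kernel equals $\int e^{(t_1+t_2)y}\mu(dy)$ for a positive measure $\mu$. The endpoint $0$ in case (a) is covered by continuity, so $\mu$ is finite. Since $b$ is bounded, $\operatorname{supp}\mu$ is bounded above, and in case (b) also below.

By uniqueness of Laplace transforms, the exponentials span a dense subspace of $L^2(\mu)$. Hence $e^{ty}\mapsto r(t)$ extends to an isometry $W:L^2(\mu)\to L^2(\mathbb P')$. Fix $y_0$, and let $g=1_{(-\infty,y_0]}$.

If $\zeta\in L^2(\mathbb P')$ is supported on $\{b\le y_0\}$, the measure $(W^*\zeta)\mu$ has Laplace transform $\mathbb E'[\zeta r(t)]=O(e^{ty_0})$. The fact above therefore gives
$$W(1-g)=0\quad\text{on }\{b\le y_0\}.$$

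We claim also that $Wg=0$ on $\{b>y_0\}$. In case (b), apply the same argument as $t\to-\infty$ to the events $\{b\ge y_1\}$ with $y_1>y_0$. In case (a), we have
$$\mathbb E[(Wg)^2r(t)]=\int g^2e^{ty}\,d\mu.$$
This holds by hypothesis for linear combinations of exponentials, and then for every element of $L^2(\mu)$ by continuity. The lower bound on $r$ gives $\mathbb E[(Wg)^2e^{bt}]=O(e^{ty_0})$, which proves the claim.

Since $W1=r(0)$, we obtain $Wg=r(0)g(b)$ for every $y_0$. Taking norms shows that $\mu$ is the law of $b$ under $r(0)^2\mathbb P'$. Thus $g\mapsto r(0)g(b)$ is an isometry that agrees with $W$ on a total set. The two coincide, and we take $g(y)=e^{ty}$. ∎

**Step 2.** Next we rule out cancellation between batches.

**Lemma 3.** *Let $k\ge3$ and let $(E,\pi)$ be admissible. Suppose $u\in\mathbb R^d$ satisfies*
$$\frac{d}{dt}P_\pi(Y+tau^\top)\Big|_{t=0}=0\qquad\text{whenever }Y^\top a=0.\tag{4}$$
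*Then $u\in E^\perp$.*

*Proof.* Take $a_4=\dots=a_k=0$ and integrate out those rows. This reduces the claim to $k=3$. Expectations below are over $\pi$.

For $x_0\in\mathbb R^d$ and $s\in\mathbb R^3$, consider the function $z\mapsto P_\pi(sx_0^\top+zu^\top)$ on $\mathbb R^3$. By (4), its derivative vanishes in every direction orthogonal to $s$ and $z$. It is therefore invariant under rotations fixing $s$, so it depends only on $s^\top z$ and $\|z\|$. Put $\tau=u^\top Q^{-1}u/2$.

First take $s=0$. Lemma 2(a), applied to $r(t)=p(\sqrt t\,u)$ and $b=-\tau$, gives
$$p(zu)=p(0)e^{-\tau z^2}\qquad(z\ge0)$$
almost surely.

Now take $s=(1,1,0)^\top$. Write $p(x_0+zu)=r(z)e^{-\tau z^2}$, where
$$r(z)=f(x_0+zu)\phi_Q(x_0)e^{bz},\qquad b=-u^\top Q^{-1}x_0.$$
For $z_3\ge0$, our function equals $\mathbb E[p(0)r(z_1)r(z_2)e^{-\tau\|z\|^2}]$. If $z_1+z_2=z_1'+z_2'$, we can match the norms by choosing the third coordinates. Hence
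$$\mathbb E\big[p(0)\{r(z_1)r(z_2)-r(z_1')r(z_2')\}e^{-\tau R}\big]=0$$
for all large $R$. The left side is entire in $R$, so it also vanishes at $R=0$.

Lemma 2(b), under the measure proportional to $p(0)\pi$, now gives $f(x_0+zu)=f(x_0)$ almost surely. Using a countable dense set of $x_0$, we get $\partial_uf\equiv0$ almost surely. Lemma 1 and (2) imply $u\in E^\perp$. ∎

**Step 3.** Suppose $P_\pi=P_{\pi'}$ and $u\in E'^\perp$. By (3) for $\pi'$, the function $P_\pi(Y+tau^\top)$ is even in $t$ when $Y^\top a=0$. Thus (4) holds and $u\in E^\perp$. This proves (i).

**Step 4.** For (ii), it suffices to take $k=2$. Let $\phi$ be the standard normal density on $\mathbb R$. Put $\phi_1(x)=e^{-\epsilon x^2}\phi(x)$ and $g_\pm=\phi\pm\epsilon\phi_1$. Then
$$\tfrac12g_+^{\otimes2}+\tfrac12g_-^{\otimes2}=\phi^{\otimes2}+\epsilon^2\phi_1^{\otimes2}.$$
After normalization, this gives a random non-Gaussian density and a random Gaussian density with the same two-sample law.

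Choose a set of $m$ coordinates. Independently for each coordinate, draw a density of the first kind inside the set and of the second kind outside it, and take the product. The two-sample law does not depend on the set. For small $\epsilon$, each of the finitely many product densities satisfies (1) for the corresponding coordinate subspace. Each satisfies (2) for small $\eta$ by Lemma 1. ∎

### 3.5 Proof of Theorem 2

Write $X=Y+ay^\top$ with $Y^\top a=0$. Changing variables by $R_a$ shows that $M_h=\mathbb E\widehat M$ has coordinates
$$M_{h,l}(F)=\iiint(\psi_lw_F\Delta)(a,Y+ay^\top)\,K_h(B^\top y)\,dy\,dY\,da.$$
Define $M_{0,l}(F)$ by deleting $K_h$ and integrating over $y\in F^\perp$ only. By (3), $M_0(E)=0$.

Use smooth local orthonormal frames for $F$ and $F^\perp$, and integrate out every variable except $y'=B^\top y$. Then $M_{h,l}(F)=\int K_h(y')\Upsilon(F,y')\,dy'$ and $M_{0,l}(F)=\Upsilon(F,0)$, where $\Upsilon$ has bounded $C^2$ norm. Consequently
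$$\|M_h-M_0\|_{C^1}\lesssim h.\tag{5}$$

**Step 1.** We first establish a growth condition.

**Lemma 4.** *There are $L$ and $c_0>0$ such that $\|M_0(F)\|\ge c_0\mathcal D(F,E)$ for all $F$ and all admissible $(E,\pi)$.*

*Proof.* Since $\beta>2$, the Fourier measures in (1) are tight with uniformly integrable second moments. So the set of pairs $(E,p)$ with $p\in\mathcal P(E)$ is compact for local $C^2$ convergence. The map $\Gamma$ is continuous on it, because $\|v(x)\|\lesssim1+\|x\|$. Hence the admissible pairs form a compact set for weak convergence of $\pi$. Each $M_{0,l}$ depends continuously on $\pi$ in the $C^1$ norm.

If the lemma fails, there are admissible $(E_L,\pi_L)$ and $F_L\ne E_L$ with
$$|M_{0,l}(F_L;\pi_L)|\le\mathcal D(F_L,E_L)/L\qquad(l\le L).$$
Pass to a subsequence with limit $(E,\pi,F)$.

Suppose $F\ne E$. Then all $M_{0,l}(F)$ vanish. By the choice of the $\psi_l$, we have $w_F\Delta=0$ for $y\in F^\perp$. The weight $w_F$ is positive on a dense part of this set, so $\Delta=0$ there. This extends to all $a$ by continuity. Differentiating at $y=0$ gives (4) for every $u\in F^\perp$, contrary to Lemma 3.

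Suppose $F=E$. Difference quotients in a chart give a nonzero tangent vector at $E$ along which all $M_{0,l}$ have derivative zero. Represent it by $F_t^\perp=\{y+tHy:y\in E^\perp\}$, where $H:E^\perp\to E$ is linear and nonzero. Since $\Delta$ vanishes at $t=0$, only the derivative of $\Delta$ contributes. As before, we obtain
$$(Hy)^\top\nabla_y\Delta(a,Y+ay^\top)=0\qquad(y\in E^\perp).$$
Replace $y$ by $ty$, divide by $t$, and let $t\to0$. This gives (4) for $u=Hy\in E$, again contrary to Lemma 3. ∎

**Step 2.** We show that the bias at the true subspace satisfies
$$\|M_h(E)\|\lesssim h^\gamma.\tag{6}$$
By linearity it suffices to treat one density $p$. Let $B$ be an orthonormal basis of $E$, and regard the Fourier measure $\nu$ of $f$ as a measure on $\mathbb R^m$. For $\Xi\in\mathbb R^{k\times m}$ with rows $\xi_i$, set
$$\Theta(a,\Xi)=\int[\psi_l(a,X)-\psi_l(a,R_aX)]\,w_E(X)\prod_i\phi_Q(x_i)\,e^{i\langle\Xi,XB\rangle}dX.$$
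This decays faster than every power of $\|\Xi\|$, uniformly over the class, and $\Theta(a,R_a\Xi)=-\Theta(a,\Xi)$. Write $\Xi=\Xi_\perp+a\zeta^\top$ with $\Xi_\perp^\top a=0$. Fourier inversion gives
$$M_{h,l}(E)=(2\pi)^{-m}\iint I(a,\Xi)\,da\,\nu^{\otimes k}(d\Xi),$$
where
$$I(a,\Xi)=\int\big[\widehat K(h\omega-h\zeta)-\widehat K(-h\zeta)\big]\Theta(a,\Xi_\perp+a\omega^\top)\,d\omega.$$
The subtracted term integrates to zero because $\Theta$ is odd in $\omega$. Since $\widehat K$ is Lipschitz,
$$|I(a,\Xi)|\lesssim h(1+\|\Xi_\perp\|)^{-N}\qquad\text{for every }N.\tag{7}$$

Let $a_0>0$ be a lower bound for all $|a_i|$ on the supports of $\psi_1,\dots,\psi_L$. If $\|\zeta\|\le1/(2h)$, the bracket vanishes for $\|\omega\|\le1/(2h)$, so $|I|\lesssim h^N$. By (7), the same bound holds if $\|\Xi_\perp\|\ge a_0/(4h)$.

In the remaining case, *every* row satisfies $\|\xi_i\|\ge a_0/(4h)$. Such matrices have $|\nu|^{\otimes k}$-measure $O(h^{k\beta})$. Each of them has a column of length $\gtrsim1/h$. If $\theta$ is the angle between $a$ and that column, then $\|\Xi_\perp\|\gtrsim(\sin\theta)/h$. Integrating (7) over $a$ therefore gives $O(h\cdot h^{k-1})$. The total is $O(h^{k+k\beta})$, which proves (6).

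**Step 3.** We show that
$$\mathbb E\,T_l(X;E)^2\lesssim h^{-q}.\tag{8}$$
Only bounded $X$ contribute, and their density is bounded. Put $S=XB$.

Let $k\le m$. For unit vectors $a,a'$ at angle $\theta$, write $a'=a\cos\theta+a''\sin\theta$ with $a''\perp a$. Integrating first over $S^\top a''$ and then over $S^\top a$ gives
$$\int_{\|S\|\le C}|K_h(S^\top a)K_h(S^\top a')|\,dS\lesssim\min\{h^{-m},\sin^{-m}\theta\}.$$
Integration against $\sin^{k-2}\theta\,d\theta$ gives $O(h^{k-1-m})$.

Let $k>m$. Bound $|K(y)|$ by $C(1+\|y\|)^{-m-1}$, and replace the sphere by the shell $1\le\|a\|\le2$. A linear change of variables gives
$$\int_{\mathbb S^{k-1}}|K_h(S^\top a)|\,da\lesssim\det(S^\top S)^{-1/2}.$$
The weight $w_E$ then makes $T_l$ bounded. This proves (8).

**Step 4.** The first and second derivatives of $T_l$ in $F$ are $O(h^{-m-1})$ and $O(h^{-m-2})$. The first derivative has second moment $O(h^{-m-2})$, since $\int\|\nabla K_h\|^2\lesssim h^{-m-2}$. Moreover, $nh^{m+2}\ge1/h$.

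Apply Bernstein's inequality to the gradient of $\widehat M$ on a net whose mesh is a small multiple of $h^{m+2}$. The net has polynomial size in $n$, and each failure probability is $O(e^{-c/h})$. Together with (5), this shows that $\widehat M-M_0$ is $(c_0/2)$-Lipschitz with probability $1-O(1/n)$. On that event,
$$c_0\mathcal D(\widehat E,E)\le\|M_0(\widehat E)-M_0(E)\|\le2\|\widehat M(E)\|+\tfrac{c_0}2\mathcal D(\widehat E,E).$$
By (6) and (8),
$$\mathbb E\,\mathcal D(\widehat E,E)^2\lesssim h^{2\gamma}+\frac1{nh^q}+\frac1n\lesssim n^{-2\gamma/(2\gamma+q)}.\qquad∎$$

### 3.6 Proof of Theorem 3

The idea is to imitate a tilt of $E$ by changing the covariances in a way that is correlated with small ripples in $f$.

**Step 1.** Appending independent standard normal coordinates reduces the problem to $d=m+1$. Write $x=(s,z)\in\mathbb R^m\times\mathbb R$ and $f_*(s)=1+\epsilon\sum_{j=1}^m\cos s^{(j)}$. We use the unnormalized densities
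$$f(s+tze_1)\,e^{z\,b^\top s}\,\phi_I(s,z),\qquad\|b\|\le\epsilon,\quad t\in\{0,\delta\}.\tag{9}$$
Their index spaces $E_t=\{(\xi,t\,e_1^\top\xi)\}$ satisfy $\mathcal D(E_0,E_\delta)\asymp\delta$. Fix a small $\epsilon\le1/4$. If $\|f-f_*\|_\beta$ and $\delta$ are small enough, the normalized densities satisfy (1). By Lemma 1 and continuity, each also satisfies (2) with a fixed $\eta>0$.

It suffices to construct mixing measures on these two families whose batch laws have squared Hellinger distance at most $1/(4n)$. Drawing the $p_j$ independently from them and applying Le Cam's two-point bound [18, Ch. 2] then gives squared risk $\gtrsim\delta^2$.

For $k>m$, take $f=f_*$ and $b=0$. The squared Hellinger distance is $O(\delta^2)$, which proves the theorem in this case. From now on let $k\le m$, and set
$$\Lambda=2n^{1/(2\gamma+q)},\qquad\rho=\epsilon_1\Lambda^{-\beta},\qquad\delta=\epsilon_2\Lambda^{-\gamma}.$$
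We choose $\epsilon_1$ small first, and then $\epsilon_2$. Implicit constants do not depend on $\epsilon_2$. A batch is written $(S,Z)\in\mathbb R^{k\times m}\times\mathbb R^k$, where $S$ has rows $s_i$.

**Step 2.** The parameter $b$ acts on a batch only through $S^\top Z$. The next lemma, proved in Appendix A, approximately recovers $Z$ from this vector using bounded frequencies.

**Lemma 5.** *For each $\lambda>0$ there are functions $\theta_\lambda:\mathbb R^{k\times m}\to[0,1]$ and $J_\lambda:\mathbb R^{k\times m}\to\mathbb R^{k\times m}$ with these properties:*

1. *$J_\lambda(S)S^\top=\theta_\lambda(S)I_k$, and $J_\lambda$ commutes with row permutations.*
2. *The entries of $J_\lambda$ have frequencies of norm at most $2\lambda$, and $\|\cdot\|_0$-norm $O(\lambda^k)$.*
3. *$\int(1-\theta_\lambda(S))e^{-\|S\|^2/4}dS\lesssim\lambda^{-q}$.*

We also need to produce signed functions from positive densities.

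**Lemma 6.** *Let $H_\alpha(S)$ be finitely many real functions, invariant under row permutations, with $\omega=\sum_\alpha\|H_\alpha\|_0<\infty$. Suppose all rows of their frequencies have norm at most $R$. Then there are a random function*
$$f(s)=f_*(s)+\rho\sum_{i=1}^k\cos(\xi_i^\top s+\varphi_i),\qquad\|\xi_i\|\le R,\tag{10}$$
*and random variables $W_\alpha$ such that*
$$|W_\alpha|\le\omega(2/\rho)^k,\qquad\mathbb E\Big[W_\alpha\prod_if(s_i)\Big]=H_\alpha(S).$$

*Proof.* Assume $\omega>0$, since otherwise $W_\alpha=0$ works. Write $H_\alpha(S)=\int\cos(\langle\Xi,S\rangle+\vartheta_\alpha(\Xi))\,|\nu_\alpha|(d\Xi)$. Draw $(\alpha^*,\Xi)$ with law $|\nu_\alpha|(d\Xi)/\omega$, let $\xi_i$ be the rows of $\Xi$, and draw independent uniform phases $\varphi_i$. Put
$$W_\alpha=\frac{\omega(2/\rho)^k}{k!}\,1\{\alpha^*=\alpha\}\cos\Big(\sum_i\varphi_i-\vartheta_\alpha(\Xi)\Big).$$
Expand $\prod_if(s_i)$ and average over the phases. Only the $k!$ terms containing each phase exactly once survive. They give the average of $H_\alpha$ over row permutations, which is $H_\alpha$. ∎

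**Step 3.** We construct random functions $f_1,f_2,\dots$ so that $f_{l+1}$ compensates for the tilt of $f_l$. Let
$$f_1=f_*,\qquad\lambda_l=\frac{\Lambda}{8q\,l^{2q}},\qquad G_l(S)=\mathbb E\prod_if_l(s_i).$$
Given $f_l$, write the Taylor polynomial of degree $q$ of the function $y\mapsto G_l(S+\delta J_{\lambda_l}(S)\,y\,e_1^\top)$ at $0\in\mathbb R^m$ as
$$G_l(S)+\sum_{1\le|\alpha|\le q}H_{l\alpha}(S)y^\alpha.$$
The functions $H_{l\alpha}$ are real and invariant under row permutations. Apply Lemma 6 to them to obtain $f_{l+1}$ and $W_{l\alpha}$.

Each step increases the bound on the frequencies by at most $2q\lambda_l$. Since $1+\sum_l2q\lambda_l\le\Lambda$, all frequencies of all $f_l$ have norm at most $\Lambda$. Hence $\|f_l-f_*\|_\beta\le k2^\beta\epsilon_1$, as Step 1 requires.

By (10), derivatives of $f_l$ of order $j$ have $\|\cdot\|_0$-norm $O(1+\Lambda^{j-\beta})$. Therefore
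$$\|\partial^jG_l\|_0\lesssim\Lambda^{j-1}\qquad(1\le j\le q+1),\tag{11}$$
uniformly in $l$. Since $\Lambda\delta\lambda_l^k\le1$, Lemma 5 gives
$$\|H_{l\alpha}\|_0\lesssim\Lambda^{|\alpha|-1}(\delta\lambda_l^k)^{|\alpha|}\le\delta\lambda_l^k,\qquad|W_{l\alpha}|\lesssim\Lambda^{k\beta}\delta\lambda_l^k\le\epsilon_2\,l^{-2q}.\tag{12}$$

**Step 4.** Choose smooth functions $0\le\mu_l\le1$ on $\mathbb R^m$ that equal $1$ for $\|b\|\le\epsilon\frac l{l+1}$ and vanish for $\|b\|\ge\epsilon\frac{l+1}{l+2}$. They can be chosen so that
$$|\partial^\alpha\mu_l|\lesssim l^{2q}\mu_{l+1}\qquad(|\alpha|\le q).\tag{13}$$
Put $V_l(y)=\int e^{b^\top y}\mu_l(b)\,db$. Let $\Phi$ be the standard Gaussian density of $(S,Z)$, and substitute $y=S^\top Z$. Define
$$P^{(\delta)}=\Phi\sum_{l\ge1}2^{-l}V_l(y)\,G_l(S+\delta Ze_1^\top),$$
$$P^{(0)}=\Phi\sum_{l\ge1}2^{-l}V_l(y)\Big[G_l(S)+\sum_\alpha H_{l\alpha}(S)y^\alpha\Big].$$

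The function $P^{(\delta)}$ is a positive mixture of $k$-fold products of (9) with $t=\delta$. We claim that $P^{(0)}$ is such a mixture with $t=0$. Group the correction at level $l$ with the main term at level $l+1$. Integration by parts in $b$ gives
$$V_{l+1}G_{l+1}+2V_l\sum_\alpha H_{l\alpha}y^\alpha=\mathbb E\int\prod_if_{l+1}(s_i)\,e^{b^\top y}\Big[\mu_{l+1}+2\sum_\alpha W_{l\alpha}(-\partial)^\alpha\mu_l\Big]db.$$
By (12) and (13), the bracket lies between $0$ and $2\mu_{l+1}$ for small $\epsilon_2$. This proves the claim.

Now reweight each component by the $k$th power of its integral, and divide by the total mass. The normalized versions of $P^{(0)}$ and $P^{(\delta)}$ are then batch laws of the kind required in Step 1.

**Step 5.** By Lemma 5, $J_{\lambda_l}(S)y=\theta_{\lambda_l}(S)Z$. So the bracket in $P^{(0)}$ is the Taylor approximation of $G_l(S+\delta\theta_{\lambda_l}Ze_1^\top)$. By (11) and $\Lambda\delta\le\Lambda^{-1}$, it differs from $G_l(S+\delta Ze_1^\top)$ by at most
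$$C\delta(1+\|Z\|)^{q+1}\big[1-\theta_{\lambda_l}(S)+\Lambda^{-q}\big].$$
Also $P^{(\delta)}\gtrsim\Phi$, because $b^\top y\ge0$ on half of any centered ball. Finally, $V_l(y)^2\lesssim e^{(\|S\|^2+\|Z\|^2)/4}$. Jensen's inequality and Lemma 5 give
$$\int\frac{(P^{(0)}-P^{(\delta)})^2}{P^{(\delta)}}\lesssim\delta^2\sum_l2^{-l}\lambda_l^{-q}\lesssim\delta^2\Lambda^{-q}\le\frac{\epsilon_2^2}n.$$
This bounds the squared $L^2$ distance between the square roots. Normalization changes the bound by a constant factor, since $\int P^{(\delta)}\gtrsim1$. For small $\epsilon_2$, Step 1 gives squared risk $\gtrsim\delta^2\asymp n^{-2\gamma/(2\gamma+q)}$. ∎

## 4 Conclusions

NGCA does not need the covariance to be estimable. Three samples per covariance identify the index space, $\max\{3,m+1\}$ give the parametric rate, and the minimax rate is determined for every batch size in between. Neither the thresholds nor the exponents involve $d$.

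These results are statistical. The constants do depend on $d$ and $\kappa$, the number $L$ of test functions comes from a compactness argument, and we do not claim that Algorithm 1 is computationally efficient.

## Supplementary Materials

### A Proof of Lemma 5

**Construction.** Choose nonnegative radial Schwartz functions $\Psi$ on $\mathbb R^{m\times2}$ and $\chi$ on $\mathbb R^{k\times m}$, both with frequencies in the unit ball. Normalize them so that $\int\chi=1$ and $\Psi$ has integral $1$ over every $2k$-dimensional subspace. Let
$$\mathcal R=\big\{(A,U)\in\mathbb R^{k\times2}\times\mathbb R^{k\times m}:(1+\|U\|)^{m+3}\det(I_2+A^\top A)^{1/2}\le\lambda\big\}.$$
Define
$$\iota(S)=\int_{\mathcal R}\Psi(S^\top A)\chi(S-U)\,dA\,dU,\qquad\theta_\lambda=\det(SS^\top)\,\iota,\qquad J_\lambda=\operatorname{adj}(SS^\top)S\,\iota.$$
Property 1 is immediate. For $S$ of rank $k$, the function $\det(SS^\top)\Psi(S^\top A)\chi(S-U)$ is a probability density in $(A,U)$. It is the law of
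$$A=(SS^\top)^{-1/2}N,\qquad U=S+N',$$
where $N$ and $N'$ have fixed laws with all moments finite. Thus $\theta_\lambda(S)=\mathbb P((A,U)\in\mathcal R)\in[0,1]$.

**Property 2.** If $\lambda\le1$, then $J_\lambda=0$, so assume $\lambda>1$. Let $S_I$ range over the $k\times k$ submatrices of $S$. Differentiating the Cauchy–Binet formula gives
$$\operatorname{adj}(SS^\top)S=\sum_I\det(S_I)\nabla_S\det(S_I).$$
For every $A\ne0$ we also have
$$\det(S_I)=\|A\|^{-2}\operatorname{tr}\big(A^\top\operatorname{adj}(S_I^\top)S_I^\top A\big).$$
So each entry of $J_\lambda$ is a finite sum of integrals
$$\int_{\mathcal R}\frac{A_{ij}}{\|A\|^2}\,\big[(S^\top A)_{rj}\Psi(S^\top A)\big]\,\big[P(S)\chi(S-U)\big]\,dA\,dU,$$
where the $P$ are fixed polynomials of degree at most $2k$.

As a function of $S$, the first bracket has frequencies of norm at most $\|A\|\le\lambda$. Its $\|\cdot\|_0$-norm is $O(1)$, because composition with a linear map does not increase this norm. The second bracket has frequencies in the unit ball and $\|\cdot\|_0$-norm $O((1+\|U\|)^{2k})$.

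In terms of the singular values $\sigma_1\ge\sigma_2$ of $A$, the volume element is a constant times $(\sigma_1\sigma_2)^{k-2}(\sigma_1^2-\sigma_2^2)\le\sigma_1^k\sigma_2^{k-2}$. Hence
$$\int_{\det(I_2+A^\top A)\le t^2}\frac{dA}{\|A\|}\lesssim t^k\int_0^\infty\frac{\sigma_2^{k-2}\,d\sigma_2}{(1+\sigma_2^2)^{k/2}}\lesssim t^k.$$
Each entry of $J_\lambda$ therefore has $\|\cdot\|_0$-norm at most
$$C\lambda^k\int_{\mathbb R^{k\times m}}(1+\|U\|)^{2k-k(m+3)}dU\lesssim\lambda^k.$$

**Property 3.** Let $S$ have independent $N(0,2)$ entries. By Gram–Schmidt, $\det(SS^\top)^{1/2}$ is a constant times a product of independent chi variables with $q,q+1,\dots,m$ degrees of freedom. The first is below $t$ with probability $O(t^q)$, and the others have finite moments of order $-q$. Thus $\mathbb P(\det(SS^\top)^{1/2}\le t)\lesssim t^q$.

The matrix $\bar S=S/\|S\|$ is independent of $\|S\|$. Conditioning on $\|S\|\le1$ gives the same bound for $\bar S$. Next,
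$$\det(I_2+A^\top A)\le\frac{(\|S\|^2+\|N\|^2)^k}{\det(SS^\top)}.$$
Therefore $(A,U)\notin\mathcal R$ implies
$$\det(\bar S\bar S^\top)^{1/2}\le\lambda^{-1}\|S\|^{-k}(1+\|S\|+\|N\|+\|N'\|)^{m+k+3}.$$
Conditioning on $\|S\|$, $N$ and $N'$, we obtain
$$\mathbb E[1-\theta_\lambda(S)]\lesssim\lambda^{-q}\,\mathbb E\big[\|S\|^{-kq}(1+\|S\|+\|N\|+\|N'\|)^{q(m+k+3)}\big].$$
The last expectation is finite because $kq<km$. ∎
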